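\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\def\T{\top}
\def\cov{\mathrm{cov}}
\def\var{\mathrm{var}}
\def\pr{\mathrm{pr}}
\def\HT{\mathrm{ht}}
\def\adj{\mathrm{adj}}
\def\ls{\mathrm{ls}}
\def\I{\mathcal I}

\begin{document}
\title{\bf Minimax exponents for covariate balance and adjustment in uniform split-plot designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A split-plot design randomizes one factor over $W$ whole plots and another over the $M$ subplots in each. Differences in covariate composition between whole plots then produce a variance of order $1/W$, however large $N=WM$ is. We ask how much of it any design and any estimator can remove. We study $2^2$ designs with equal whole-plot sizes and subplots drawn independently from unknown distributions specific to each whole plot. We first construct a polynomial-time design that removes, asymptotically, the whole-plot variance explained by a linear combination of $L=o(NM)$ covariates with coefficients of bounded norm. Covariates may thus far outnumber subplots. This requires bounded covariances, $M\to\infty$, and squared distances of order $o(W)$ between the whole-plot covariate means. No procedure has this property when $L$ is of order $NM$. We then take $d$ covariates with densities bounded above and below, and regression functions within root mean square distance $\sigma$ of common $\alpha$-H\"older functions. The minimax mean squared error over all designs and estimators is of order
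\[
\frac{\sigma^2}{W}+\frac1N+\frac{(NM)^{-2\alpha/d}}{W}+\frac{N^{-2\alpha/d+o(1)}}{W^2}.
\]
When $\sigma^2=o(1/M)$, this gives the sharp exponent for the number of whole plots needed to match an optimally adjusted experiment that randomizes both factors by subplot. With four covariates and Lipschitz regression functions, that number is $N^{1/4+o(1)}$.
\end{abstract}

\section{Introduction}

Experimenters use a split-plot design when one factor can only be applied to groups of units, the {\it whole plots}, while another can be applied to the units themselves, the {\it subplots} \citep{yates}. The cost is precision. With $W$ whole plots of $M$ subplots each, chance differences between the whole-plot arms contribute a variance of order $1/W$, although there are $N=WM$ outcomes. When treatment effects are heterogeneous, this affects both main effects and the interaction \citep{zdmd,zd}.

Some of the differences between whole plots are visible at baseline, since classes contain different students and villages contain different households. Rerandomization \citep{mr} and regression adjustment use this information. \cite{sd} and \cite{lu} developed them for cluster randomization, and \cite{szl} developed them for split-plot designs. The last paper is our starting point. It treats a fixed number of covariates that enter linearly. It finds the best of several procedures when the covariates are essentially constant within whole plots, and shows that regression can lose precision when they are not. This leaves a basic question. When covariates vary within whole plots, how much of the whole-plot variance can be removed by the best possible design and analysis?

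For treatments assigned to individual units, the limits of covariate balance are better understood. Mahalanobis rerandomization achieves its full gain when the number of covariates is small relative to the logarithm of the inverse acceptance probability \citep{wl}. The Gram--Schmidt walk \citep{bansal,hssz} handles a number that is small relative to the sample size. \cite{kallus} studied balance over function classes, and \cite{cyt} obtained minimax rates for the excess variance of the unadjusted estimator over smoothness classes. These methods can be applied to whole-plot averages, but they then spend their capacity on the sampling noise in the averages. For $L$ covariates with unit variance within whole plots, the guarantee of the Gram--Schmidt walk requires $L=o(N)$.

In this paper, we answer the question at the level of rates, for whole plots of equal size whose subplots are independent draws from unknown distributions specific to each whole plot. Our first result is that the limit on the number of covariates is $NM$. We propose a design that estimates the inner products between the underlying whole-plot means, converts them into bounded scores, and balances the scores. Under Condition~\ref{c1} below, with growing whole plots whose covariate means are not too dispersed, the Horvitz--Thompson estimator attains the precision of the best bounded linear adjustment when $L=o(NM)$. No procedure does so uniformly when $L$ is of order $NM$. The design needs no outcome model. For every finite population, it keeps the estimator unbiased and inflates its variance by at most a chosen factor, which can be close to one.

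Our second result determines the minimax risk over all designs and estimators when the whole plots have overlapping covariate densities and approximately common H\"older regression functions. The upper and lower bounds agree up to constants when $W\ge M$, and up to a factor $N^{o(1)}$ for all $W$ and $M$. They show how many whole plots are needed before the split-plot restriction costs nothing to first order, provided that the unexplained variation between whole plots is negligible.

Several tools come from earlier work. Removing the noisy diagonal of a Gram matrix, and the resulting noise level $(WL)^{1/2}$, are familiar in spectral estimation \citep{fp,cai}. Our main technical step, Lemma~\ref{l2}, turns such a matrix into a balance guarantee using only second moments, with no rank or eigengap condition. Our adjusted estimator has the augmented form of \cite{rrz}, with sample splitting and undersmoothing as in \cite{nr}. The second-order corrections of \cite{robins} have variance of order $L/N^2$, which also points to the range $L=o(NM)$, but for $L>N$ they need outside knowledge of the covariate distribution. One lower bound uses moment matching \citep{lns}. That a rough covariate density can slow estimation is known for unclustered data; see, for example, \cite{hl}.

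Throughout, $\I(\cdot)$ is the indicator function and $\rightsquigarrow$ denotes convergence in distribution. The norm $\|\cdot\|$ is Euclidean for vectors, spectral for matrices, and that of $L^2[0,1]^d$ for functions. Inequalities between symmetric matrices are in the positive semi-definite order. We write $H=I_W-W^{-1}1_W1_W^\T$ for the centering matrix. The positive constants $c$ and $C$ may change from line to line.

\section{Review of the split-plot design}

We use the notation of \cite{szl}. Factors A and B are binary, and the treatments are $z=(ab)\in\mathcal T=\{00,01,10,11\}$. There are $W$ whole plots of $M\ge6$ subplots each, with $W$ and $M$ even. Subplot $ws$ has covariates $x_{ws}$, potential outcomes $Y_{ws}(z)$, treatment $Z_{ws}=(A_wB_{ws})$, and observed outcome $Y_{ws}=Y_{ws}(Z_{ws})$. Let $\bar Y$ collect the averages $\bar Y(z)=N^{-1}\sum_{ws}Y_{ws}(z)$. The two main effects and the interaction form $\tau=G\bar Y$, where the rows of $G$ are
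\[
2^{-1}(-1,-1,1,1),\qquad 2^{-1}(-1,1,-1,1),\qquad (1,-1,-1,1).
\]
We write $g^\T$ for any one of these rows and $\tau_g=g^\T\bar Y$.

The {\it classic} design gives $A_w=1$ to a uniformly chosen half of the whole plots. Independently, it gives $B_{ws}=1$ to a uniformly chosen half of each whole plot. The Horvitz--Thompson estimator is
\[
\hat\tau_\HT=G\hat Y_\HT,\qquad \hat Y_\HT(z)=4N^{-1}\sum_{ws}\I(Z_{ws}=z)Y_{ws}.
\]
It equals the Hajek estimator here.

We assume that the vectors $(x_{ws},\{Y_{ws}(z)\}_{z\in\mathcal T})$ are independent, with distribution $P_w$ in whole plot $w$. The distributions $P_1,\ldots,P_W$ are fixed and unknown; the whole plots are not assumed to be sampled. Unless stated otherwise, expectations average over both the subplots and the assignment. This differs from the fully conditional framework of \cite{szl}, and Proposition~\ref{p1} shows that the difference matters.

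A {\it procedure} consists of a design and an estimator. The design is any rule that maps the covariates and external random numbers to an assignment with factor A constant within whole plots. The estimator is any function of these inputs and the observed outcomes. Every rerandomization scheme followed by any covariate adjustment is a procedure, and unequal allocations are allowed.

\section{Covariate balance in split-plot designs}

\subsection{Balancing scheme}\label{s31}

Let $x_{ws}\in\mathbb R^L$, and let $\xi_w=E(x_{ws})-W^{-1}\sum_{w'}E(x_{w's})$ be the centered covariate mean of $P_w$.

\begin{condition}\label{c1}
For known $K,T>0$ and all $w$ and $z$: (i) $\cov(x_{ws})\le KI_L$ and $\var\{Y_{ws}(z)\}\le K$; (ii) $W^{-1}\sum_w\xi_w\xi_w^\T\le KI_L$; (iii) $\|\xi_w\|^2\le T$.
\end{condition}

The bound $T$ need not grow with $L$. For example, suppose that the covariates have covariance at most $I_L$ under the pooled distribution $W^{-1}\sum_wP_w$, and that their density in each whole plot relative to the pooled distribution is at most $K$. Then the requirements on the covariates hold with $T=K$.

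The design has two parameters, an integer $1\le m\le M/2$ and a number $\phi\in(0,1)$. It proceeds in three steps.

\begin{itemize}
\item[(I)] {\it Assign factor B.} Order the subplots of each whole plot uniformly at random, and relabel them in this order. Give level $0$ to odd $s$ and level $1$ to even $s$.

\item[(II)] {\it Compute scores.} For $b=0,1$, form the $W\times L$ matrix whose $w$th row averages $x_{ws}$ over the $m$ subplots with $s\le2m$ and $B_{ws}=b$. Center its columns and call the result $X_b$. Set
\[
\hat\Gamma=\frac{X_0X_1^\T+X_1X_0^\T}{2},\qquad R=1+\lfloor\log_2m\rfloor,\qquad
\eta=T+\frac{K\{WR+(WL)^{1/2}\}}{m}.
\]
For $r=0,\ldots,R-1$, let
\[
\theta_r=2^r\eta,\qquad V_r=\theta_r^{1/2}\hat\Gamma(\theta_r^2I_W+\hat\Gamma^2)^{-1/2},\qquad
q_{wr}=\sum_{r'=r}^{R-1}(V_{r'}^2)_{ww}.
\]
Let $\Lambda_r$ be the diagonal matrix with entries $\I(q_{wr}\le14\eta)$. The score matrix is
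\begin{equation}\label{eU}
U=(14\eta)^{-1/2}(\Lambda_0V_0,\ldots,\Lambda_{R-1}V_{R-1}).
\end{equation}
Each of its $W$ rows has norm at most one, because $q_{wr}$ is nonincreasing in $r$.

\item[(III)] {\it Assign factor A.} Pair the whole plots uniformly at random. Represent each pair by half the difference of its two rows of $U$. Run the Gram--Schmidt walk design of \cite{hssz} on these vectors with robustness parameter $\phi$. The sign given to a pair selects the member that receives $A_w=1$.
\end{itemize}

We call this the {\it spectral split-plot design}. It has the same group sizes as the classic design and can be drawn in polynomial time.

Step (II) is the new part. The usual Gram matrix of whole-plot averages has diagonal entries of order $L/M$, caused by sampling noise alone. In contrast, $\hat\Gamma$ is unbiased for $(\xi_w^\T\xi_{w'})_{w,w'}$, but it is indefinite. The matrices $V_r$ extract its eigenvectors at successive levels of signal strength. Each whole plot keeps the strongest levels until it has used a fixed budget.

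\subsection{Precision with many covariates}

Theorem~\ref{t1} bounds the harm that the design can do. It needs neither Condition~\ref{c1} nor the sampling assumption.

\begin{theorem}\label{t1}
Let $U$ be any matrix with rows of norm at most one, computed from the covariates and step (I). Conditional on all covariates and potential outcomes, steps (I) and (III) make $\hat\tau_\HT$ unbiased, with covariance at most $\phi^{-1}$ times its covariance under the classic design.
\end{theorem}

To describe the gain, let $\mu_{g,w}=\sum_{z=(ab)}(2a-1)g_zE\{Y_{ws}(z)\}$. Let $S_g^2(\beta)$ be the variance of the $W$ numbers $\mu_{g,w}-\xi_w^\T\beta$, with divisor $W-1$. Under the classic design,
\[
W E(g^\T\hat Y_\HT-\tau_g)^2=S_g^2(0)+O(K/M).
\]
Thus $S_g^2(\beta)$ is the whole-plot variance that would remain after adjusting with a known coefficient vector $\beta$.

\begin{theorem}\label{t2}
Under Condition~\ref{c1} and the spectral split-plot design with $m=M/2$, every fixed $\beta\in\mathbb R^L$ satisfies
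\[
\big\{WE(g^\T\hat Y_\HT-\tau_g)^2\big\}^{1/2}\le\phi^{-1/2}S_g(\beta)
+C\left\{\frac{1+\|\beta\|^2}{\phi(1-\phi)}\cdot\frac{\eta}{W}\right\}^{1/2},
\]
where $C$ is a universal constant and
\[
\frac\eta W\le\frac TW+\frac{2K\log_2M}{M}+2K\Big(\frac{L}{NM}\Big)^{1/2}.
\]
\end{theorem}

Corollary~\ref{k1} shows that $NM$ is the exact order of the limit on $L$.

\begin{corollary}\label{k1}
Let $W\to\infty$ and $M\to\infty$.
\begin{itemize}
\item[(i)] Assume Condition~\ref{c1} with $K$ fixed, $T=o(W)$ and $L=o(NM)$. Take $m=M/2$ and $\phi=\{1+(\eta/W)^{1/2}\}^{-1}$. For every fixed $C_0$,
\[
\big\{WE(g^\T\hat Y_\HT-\tau_g)^2\big\}^{1/2}\le\{1+o(1)\}\min_{\|\beta\|\le C_0}S_g(\beta)+o(1).
\]
\item[(ii)] Assume $L\ge c_0NM$ for a fixed $c_0>0$. Every sequence of procedures satisfies
\[
\liminf\ \sup\ WE(\hat\tau_g-\tau_g)^2\ge e^{-1/c_0}/32,
\]
where the supremum is over the distributions that satisfy Condition~\ref{c1} with $K=T=1$ and have $\min_{\|\beta\|\le1}S_g(\beta)=0$.
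\end{itemize}
\end{corollary}

\subsection{Balancing nonlinear functions}\label{s33}

Now let $x_{ws}\in[0,1]^d$ with $d$ fixed. For $\alpha>0$, let $\mathcal H^\alpha$ be the unit H\"older ball. Its members have all partial derivatives of order at most $\lceil\alpha\rceil-1$ bounded by one, and those of the highest order are H\"older continuous with exponent $\alpha+1-\lceil\alpha\rceil$ and constant one. Put
\[
\gamma=\alpha/d.
\]

\begin{condition}\label{c2}
For a known $K\ge2$, some $\sigma\in[0,1]$, and all $w$ and $z$:
\begin{itemize}
\item[(i)] $x_{ws}$ has a density $p_w$ with $K^{-1}\le p_w\le K$;
\item[(ii)] $Y_{ws}(z)=f_z(x_{ws})+u_{wz}(x_{ws})+\epsilon_{ws}(z)$, where $E\{\epsilon_{ws}(z)\mid x_{ws}\}=0$ and $E\{\epsilon_{ws}(z)^2\mid x_{ws}\}\le1$;
\item[(iii)] $f_z\in\mathcal H^\alpha$ and $W^{-1}\sum_w\|u_{wz}\|^2\le\sigma^2$.
\end{itemize}
\end{condition}

The densities are unknown, need not be smooth, and may all differ. The functions $u_{wz}$ are arbitrary. They contain whole-plot effects and any failure of smoothness, and $\sigma$ measures their size.

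Fix an integer $\ell\ge\alpha-1$. Let $\mathcal V_j$ be the space of functions that are polynomials of degree at most $\ell$ on each of the $k_j=2^{jd}$ dyadic cubes. Let $\psi_j$ be the vector of orthonormal basis functions of $\mathcal V_j$ obtained by rescaling a fixed basis to each cube. Let $J$ be the smallest integer with $k_J\ge Wm^2$. For each $j\le J$, apply step (II) to the covariates $\psi_j(x_{ws})$, with $T=4K$, and call the resulting score matrix $U_j$. The {\it multiscale design} uses in step (III) the matrix
\[
U=(\omega_0^{1/2}U_0,\ldots,\omega_J^{1/2}U_J),\qquad
\omega_j=\frac14\left\{\frac1{(j+1)^2}+\frac1{(J+1-j)^2}\right\}.
\]
Since $\sum_j\omega_j\le1$, Theorem~\ref{t1} applies. The design does not use $\sigma$, and uses $\alpha$ only through the upper bound $\ell+1$. From here on, constants may depend on $(\alpha,d,\ell,K,\phi)$ but on nothing else.

\begin{theorem}\label{t3}
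Under Condition~\ref{c2} and the multiscale design with $m=\lfloor M/6\rfloor$,
\[
E\|\hat\tau_\HT-\tau\|^2\le C\left\{\frac{\sigma^2}W+\frac{\log M}N+\frac{(NM)^{-2\gamma}}W+\frac1{W^2}\right\}.
\]
\end{theorem}

When $W\ge M$, the last term is at most $1/N$. Theorem~\ref{t5} below then shows that the design alone is minimax up to a factor $\log M$. With fewer whole plots, we use covariate adjustment to reduce the last term.

\section{Covariate adjustment under the multiscale design}

\subsection{Adjustment by undersmoothed regression}

Let $1\le m\le M/6$. The design uses only the subplots with $s\le2m$. We use those with $2m<s\le4m$ for training, which gives $n=Wm/2$ training subplots under each treatment. The remaining $N'=W(M-4m)$ subplots form the evaluation set $\mathcal E$. Put $\lambda=\log(en)$, and let $k=k_{j_0}$ be the largest $k_j$ not exceeding $\max(1,n/\lambda^2)$.

Fix $z$. For each of the $k$ dyadic cubes $Q$, let $\psi_Q$ be the part of $\psi_{j_0}$ supported on $Q$. Let $\hat\Omega_Q=n^{-1}\sum\psi_Q(x_{ws})\psi_Q(x_{ws})^\T$, summing over the training subplots under $z$. Call $Q$ {\it good} if all eigenvalues of $\hat\Omega_Q$ lie in $[1/(2K),2K]$. Define $\hat f_z$ as the least squares fit of the training outcomes on $\psi_Q$ in each good cube, and as zero elsewhere. The adjusted estimator is $\hat\tau_\adj=G\hat Y_\adj$, where
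\[
\hat Y_\adj(z)=\frac4{N'}\sum_{ws\in\mathcal E}\I(Z_{ws}=z)\{Y_{ws}-\hat f_z(x_{ws})\}
+\frac1{N'}\sum_{ws\in\mathcal E}\hat f_z(x_{ws}).
\]

Let $\epsilon_{ws}$ collect the four residuals of subplot $ws$, and define
\[
\Sigma_\epsilon=W^{-1}\sum_w\cov(\epsilon_{ws}),\qquad
\Sigma=G\{4\,\mathrm{diag}(\Sigma_\epsilon)-\Sigma_\epsilon\}G^\T.
\]
This matrix is our benchmark. Suppose that the four treatments could be assigned independently and uniformly to the $N$ subplots, and that the regression functions $f_z+u_{wz}$ were known. The augmented estimator based on them would have mean squared error matrix exactly $\Sigma/N$.

\begin{theorem}\label{t4}
Assume Condition~\ref{c2} and the multiscale design with $1\le m\le M/6$. Let
$\hat\epsilon(z)=N'^{-1}\sum_{ws\in\mathcal E}\{4\I(Z_{ws}=z)-1\}\epsilon_{ws}(z)$. Then $G\hat\epsilon$ has mean zero and covariance $\Sigma/N'$, and
\[
E\|\hat\tau_\adj-\tau-G\hat\epsilon\|^2\le C\left\{\frac{\sigma^2}W+\frac{(Wm^2)^{-2\gamma}}W
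+\frac{\lambda^{4+4\gamma}n^{-2\gamma}}{W^2}+\frac{W^{-1/4}+\lambda^{-2}}{n}+\frac m{NM}\right\}.
\]
\end{theorem}

The two stages have different tasks. Regression removes the part of $f_z$ that is visible on about $N$ cubes. The design balances what remains, down to a resolution of about $NM$ cubes. At that resolution most cubes contain no subplot when $M$ is large.

\subsection{Minimax risk over all designs and estimators}

Let $\mathcal R_g=\inf\sup E(\hat\tau_g-\tau_g)^2$. The infimum is over all procedures, and the supremum is over all $P_1,\ldots,P_W$ that satisfy Condition~\ref{c2} with given $(\alpha,d,K,\sigma)$.

\begin{theorem}\label{t5}
For both main effects and the interaction, all even $W\ge2$ and $M\ge6$, and all $\sigma\in[0,1]$,
\begin{align*}
\mathcal R_g&\ge c\left\{\frac{\sigma^2}W+\frac1N+\frac{(NM)^{-2\gamma}}W+\frac{N^{-2\gamma}}{W^2}\,e^{-C\sqrt{\log N}}\right\},\\
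\mathcal R_g&\le C\left\{\frac{\sigma^2}W+\frac1N+\frac{(NM)^{-2\gamma}}W+\frac{N^{-2\gamma}}{W^2}\,(\log N)^{4+4\gamma}\right\}.
\end{align*}
The upper bound is attained by $\hat\tau_\adj$ under the multiscale design with $m=\lfloor M/6\rfloor$. If $W\ge M$, then $\mathcal R_g$ is within constant factors of the sum of the first three terms.
\end{theorem}

The quantity $NM$ has a simple meaning. Partition the covariate space into $k$ cubes. A single subplot typically shares its cube with no other once $k$ is large relative to $N$. An entire whole plot shares no cube with the others only once $k$ is large relative to $NM$. Between these resolutions, a few coincidences still reveal which whole plots have similar compositions, and the design exploits them. The fourth term arises already when one whole plot differs in composition from all the rest.

\subsection{The number of whole plots needed for subplot-level efficiency}

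Define
\[
\nu^*=\begin{cases}
(1-4\gamma)/(1-2\gamma),&0<\gamma\le(\sqrt2-1)/2,\\
1/2-\gamma,&(\sqrt2-1)/2\le\gamma\le1/2,\\
0,&\gamma\ge1/2.
\end{cases}
\]
Let $\hat s_z^2$ be the average of $\{Y_{ws}-\hat f_z(x_{ws})\}^2$ over the evaluation subplots under $z$, and let $\hat\Sigma=4G\,\mathrm{diag}(\hat s_z^2)\,G^\T$.

\begin{corollary}\label{k2}
Assume Condition~\ref{c2}. Let $N\to\infty$ with $W=N^{\nu+o(1)}$ for a fixed $\nu\in[0,1)$.
\begin{itemize}
\item[(i)] If $\nu<\nu^*$, then $N\mathcal R_g\to\infty$ at a polynomial rate, even when $\sigma=0$.
\item[(ii)] Suppose that $\nu>\nu^*$ and $\sigma^2=o(1/M)$. Under the multiscale design with $m=\lfloor M/\log N\rfloor$,
\[
NE\{(\hat\tau_\adj-\tau)(\hat\tau_\adj-\tau)^\T\}=\Sigma+o(1).
\]
If, in addition, the residuals have uniformly bounded fourth moments and $\Sigma_\epsilon$ converges, then
\[
\sqrt N(\hat\tau_\adj-\tau)\rightsquigarrow\mathcal N(0,\lim\Sigma),\qquad
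\hat\Sigma-\Sigma=G\Sigma_\epsilon G^\T+o_{\mathbb P}(1).
\]
\end{itemize}
\end{corollary}

In case (ii), the split-plot restriction costs nothing to first order, and $\hat\Sigma$ is asymptotically conservative without any clustering correction. Some condition on $\sigma$ is unavoidable: by Theorem~\ref{t5}, a risk of order $1/N$ requires $\sigma^2=O(1/M)$.

Guarantees based on worst-case imbalance, as in \cite{kallus}, hold for all functions in a class simultaneously, given the covariates. Proposition~\ref{p1} limits every guarantee of this type.

\begin{proposition}\label{p1}
Let $p_w\equiv1$ and $Y_{ws}(z)=f_z(x_{ws})$, and let $x$ denote all the covariates. Every procedure satisfies
\[
E\Big[\sup_{f_z\in\mathcal H^\alpha,\ z\in\mathcal T}E\{(\hat\tau_g-\tau_g)^2\mid x\}\Big]\ge cN^{-2\gamma}/W.
\]
\end{proposition}

Such a guarantee can give the rate $1/N$ only if $\nu\ge1-2\gamma$. This exceeds $\nu^*$ for every $\gamma<1/2$.

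\section{Numerical illustration}

Table~\ref{tab} evaluates the exponents for Lipschitz regression functions. The first row comes from the usual analysis of an augmented estimator, which bounds the remaining whole-plot variance by $\|\hat f_z-f_z\|^2/W$ and inserts the regression rate $N^{-2\gamma/(1+2\gamma)}$. With four covariates, that analysis asks for about $N^{2/3}$ whole plots, whereas the true threshold is $N^{1/4+o(1)}$. These are asymptotic exponents. We have not optimized the constants or studied finite-sample performance.

\begin{table}[ht]
\centering
\caption{Threshold for $\nu$ in $W=N^\nu$ to reach a risk of order $1/N$, with $\alpha=1$ and $\sigma=0$.}\label{tab}
\medskip
\begin{tabular}{lcccccc}
\hline
Number of covariates $d$&2&3&4&5&6&10\\
\hline
Usual regression bound, $1/(1+2\gamma)$&1/2&3/5&2/3&5/7&3/4&5/6\\
Limit in Proposition~\ref{p1}, $1-2\gamma$&0&1/3&1/2&3/5&2/3&4/5\\
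Sharp threshold, $\nu^*$&0&1/6&1/4&1/3&1/2&3/4\\
\hline
\end{tabular}
\end{table}

\section{Discussion}

Covariates that vary within whole plots carry more information for the design than their averages suggest. Under our conditions, the whole-plot randomization can balance almost $NM$ of them, and this number also governs the nonparametric minimax risk. When the whole plots are at least as numerous as the subplots in each, the multiscale design with the unadjusted estimator is already minimax up to a logarithmic factor. Adding undersmoothed regression gives the optimal exponent in all regimes.

We have not treated unequal whole-plot sizes. The fourth term in Theorem~\ref{t5} is determined only up to a subpolynomial factor. Our lower bounds use heterogeneous treatment effects, so they do not settle the case of constant effects. Finally, we prove asymptotic normality only in the regime of Corollary~\ref{k2}(ii).

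\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand\thesection{S\arabic{section}}
\renewcommand\thelemma{S\arabic{lemma}}
\renewcommand\theequation{S\arabic{equation}}
\begin{center}{\Large\bf Supplementary material}\end{center}

\section{Proofs}

Write $\zeta_w=2A_w-1$. Let $\mathcal F$ be generated by the covariates, the potential outcomes and the orderings in step (I). The relabelled subplots are still independent, with distribution $P_w$ in whole plot $w$.

\subsection{Proof of Theorem~\ref{t1}}

Lemma~\ref{l1} is the sub-Gaussian bound of \cite{hssz}. Their walk rescales the input by its largest row norm, which can only improve the bound stated here.

\begin{lemma}\label{l1}
Let $\tilde U$ have rows of norm at most one. The Gram--Schmidt walk design with parameter $\phi$ returns a vector of signs $\varsigma$ such that, for every $y$,
\[
E\exp(\varsigma^\T y)\le\exp\big[y^\T\{\phi I+(1-\phi)\tilde U\tilde U^\T\}^{-1}y/2\big].
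\]
In particular, $E(\varsigma)=0$ and $\cov(\varsigma)\le\{\phi I+(1-\phi)\tilde U\tilde U^\T\}^{-1}$.
\end{lemma}

The quadratic form in Lemma~\ref{l1} equals $\min_v\{\|y-\tilde Uv\|^2/\phi+\|v\|^2/(1-\phi)\}$. Let $D$ be the $(W/2)\times W$ matrix that takes differences within the pairs of step (III). Then $\tilde U=DU/2$, $\zeta=D^\T\varsigma$, and $Dy=\tilde U(2v)+D(y-Uv)$. Averaging over the pairing gives $E\|Dy\|^2=W(W-1)^{-1}\|Hy\|^2$ for any fixed $y$. Hence $E(\zeta\mid\mathcal F)=0$, and all $\mathcal F$-measurable $y$ and $v$ satisfy
\begin{equation}\label{e1}
E\{(\zeta^\T y)^2\mid\mathcal F\}\le\frac{W}{\phi(W-1)}\|H(y-Uv)\|^2+\frac{4}{1-\phi}\|v\|^2.
\end{equation}
Since $\|Dy\|^2\le2\|y\|^2$, Lemma~\ref{l1} also gives
\begin{equation}\label{e2}
E\{(\zeta^\T y)^2\mid\mathcal F\}\le2\phi^{-1}\|y\|^2,\qquad
E\{(\zeta^\T y)^4\mid\mathcal F\}\le C\phi^{-2}\|y\|^4.
\end{equation}

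\begin{proof}[Proof of Theorem~\ref{t1}]
For all four $z=(ab)$, define $\hat Y_w(z)=2M^{-1}\sum_{s:B_{ws}=b}Y_{ws}(z)$. Then
$\hat Y_\HT(z)=W^{-1}\sum_w\{1+(2a-1)\zeta_w\}\hat Y_w(z)$. For any $g\in\mathbb R^4$,
\begin{equation}\label{e3}
g^\T(\hat Y_\HT-\bar Y)=\mathrm{sub}+W^{-1}\zeta^\T y,
\end{equation}
where
\[
\mathrm{sub}=W^{-1}\sum_{w,z}g_z\hat Y_w(z)-g^\T\bar Y,\qquad
y_w=\sum_z(2a-1)g_z\hat Y_w(z).
\]
Both $\mathrm{sub}$ and $y$ are $\mathcal F$-measurable. Given the covariates and potential outcomes, they have the same distribution as under the classic design, and the two terms in \eqref{e3} are uncorrelated with mean zero. Under the classic design, $E\{(\zeta^\T y)^2\mid\mathcal F\}=W(W-1)^{-1}\|Hy\|^2$. Compare this with \eqref{e1} at $v=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{t2}}

\begin{lemma}\label{l2}
Let $X$ be a fixed $W\times L$ matrix, $\Gamma=XX^\T$, and $\hat\Gamma=\Gamma+\Xi$ a random symmetric matrix. Suppose that $\eta>0$ and the integer $R\ge1$ satisfy $\max_w\Gamma_{ww}\le\eta$, $\|\Gamma\|<2^R\eta$, and
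\begin{equation}\label{e4}
E\|\Xi h\|^2\le\eta^2\|h\|^2+R^{-1}\eta\,h^\T\Gamma h\qquad\text{for all fixed }h\in\mathbb R^W.
\end{equation}
Define $U$ by \eqref{eU}. For each fixed $\beta$ there is a vector $v$, a function of $\hat\Gamma$, with
\[
E\|v\|^2+E\|X\beta-Uv\|^2\le C\eta\|\beta\|^2,
\]
where $C$ is universal.
\end{lemma}

\begin{proof}
We first show that row $w$ rarely loses a high level. Let $e_w$ be the $w$th coordinate vector. Diagonalizing $\hat\Gamma$ gives
\[
(V_r^2)_{ww}=\min_h\big\{\theta_r\|e_w-h\|^2+\theta_r^{-1}\|\hat\Gamma h\|^2\big\}.
\]
Insert the fixed vector $h_r=\I(\Gamma<\theta_r)e_w$, where the indicator denotes a spectral projection. Then
\[
(V_r^2)_{ww}\le\theta_r\|e_w-h_r\|^2+2\theta_r^{-1}\|\Gamma h_r\|^2+2\theta_r^{-1}\|\Xi h_r\|^2.
\]
For $t\ge0$, geometric summation gives $\sum_{r:\theta_r\le t}\theta_r\le2t$ and $\sum_{r:\theta_r>t}t^2/\theta_r\le2t$. Applying these to the eigenvalues of $\Gamma$ shows that the first two terms sum over $r$ to at most $6\Gamma_{ww}\le6\eta$. Thus
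\[
q_{wr}\le6\eta+2\sum_{r'\ge r}\theta_{r'}^{-1}\|\Xi h_{r'}\|^2.
\]
Since $\|h_r\|\le1$ and $h_r^\T\Gamma h_r\le\eta$, \eqref{e4} gives $E\|\Xi h_r\|^2\le2\eta^2$. The random term therefore has mean at most $8\eta2^{-r}$. By Markov's inequality,
\begin{equation}\label{e5}
\pr(q_{wr}>14\eta)\le2^{-r}.
\end{equation}

We next construct $v$. Decompose $X\beta=y_-+\sum_{r=0}^{R-1}y_r$, with
\[
y_-=\I(\Gamma<\eta)X\beta,\qquad y_r=\I(\theta_r\le\Gamma<2\theta_r)X\beta.
\]
Let $c_r=\Gamma^+y_r$ and $\rho_r=(c_r^\T\Gamma c_r)^{1/2}$, where $\Gamma^+$ is the pseudoinverse. The vector $X\beta$ is in the range of $\Gamma$, and $(X\beta)^\T\Gamma^+X\beta\le\|\beta\|^2$. Hence
\[
\sum_r\rho_r^2\le\|\beta\|^2,\qquad\|y_-\|^2\le\eta\|\beta\|^2,\qquad
\|y_r\|^2\le2\theta_r\rho_r^2,\qquad\|c_r\|^2\le\rho_r^2/\theta_r.
\]
By \eqref{e4}, $E\|\Xi c_r\|^2\le\eta(2^{-r}+R^{-1})\rho_r^2$. Let $v$ stack the vectors
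\[
v_r=(14\eta/\theta_r)^{1/2}(\theta_r^2I+\hat\Gamma^2)^{1/2}c_r.
\]
Since $\hat\Gamma c_r=y_r+\Xi c_r$,
\[
E\|v_r\|^2=14\eta\big(\theta_r\|c_r\|^2+\theta_r^{-1}E\|\hat\Gamma c_r\|^2\big)\le14\eta(1+4+4)\rho_r^2.
\]
Thus $E\|v\|^2\le126\,\eta\|\beta\|^2$.

Finally, $Uv=\sum_r\Lambda_r\hat\Gamma c_r$, so
\[
X\beta-Uv=y_-+\sum_r(I-\Lambda_r)y_r-\sum_r\Lambda_r\Xi c_r.
\]
The vectors $y_r$ are fixed. By \eqref{e5}, a row loses both levels $r$ and $r'$ with probability at most $2^{-\max(r,r')}$. Therefore
\[
E\Big\|\sum_r(I-\Lambda_r)y_r\Big\|^2\le\sum_{r,r'}2^{-\max(r,r')}\|y_r\|\|y_{r'}\|
\le2\eta\sum_{r,r'}2^{-|r-r'|/2}\rho_r\rho_{r'}\le12\,\eta\|\beta\|^2.
\]
The Minkowski and Cauchy--Schwarz inequalities give
\[
E\Big\|\sum_r\Lambda_r\Xi c_r\Big\|^2\le\eta\Big\{\sum_r(2^{-r}+R^{-1})^{1/2}\rho_r\Big\}^2\le3\eta\|\beta\|^2.
\]
Together with the bound on $y_-$, these prove the lemma.
\end{proof}

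\begin{lemma}\label{l3}
Let $X$ have rows $\xi_w^\T$. If the covariates satisfy the requirements of Condition~\ref{c1}, then $\hat\Gamma$, $\eta$ and $R$ from step (II) satisfy the assumptions of Lemma~\ref{l2}.
\end{lemma}

\begin{proof}
We have $\Gamma_{ww}\le T\le\eta$ and $\|\Gamma\|\le KW\le m\eta<2^R\eta$. Write $X_b=X+HF_b$. The rows of $F_0$ and $F_1$ are independent, with mean zero and covariance at most $(K/m)I_L$. For fixed $h$,
\[
(X_0X_1^\T-\Gamma)h=HF_0X^\T h+X_0F_1^\T Hh.
\]
The second term has mean zero given $F_0$, so the two terms are orthogonal. The first has expected squared norm at most $(KW/m)h^\T\Gamma h$. Since $\cov(F_1^\T Hh)\le(K/m)\|h\|^2I_L$, that of the second is at most
\[
\frac Km\|h\|^2E\,\mathrm{tr}(X_0X_0^\T)\le\frac{KW}m\Big(T+\frac{KL}m\Big)\|h\|^2\le\eta^2\|h\|^2.
\]
The same bounds hold for $X_1X_0^\T$. Convexity and $KW/m\le\eta/R$ give \eqref{e4}.
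\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Let $\mu_g=(\mu_{g,w})_w$, which is the mean of $y$ in \eqref{e3}. Put $\bar K=\max_zW^{-1}\sum_w\var\{Y_{ws}(z)\}$. Independence of the subplots gives
\begin{equation}\label{e6}
E(\mathrm{sub}^2)\le C\bar K/N,\qquad E\|y-\mu_g\|^2\le C\bar KW/M.
\end{equation}
Here $\bar K\le K$ and $KW/M\le\eta$. Take $v$ from Lemmas~\ref{l2} and \ref{l3}. By \eqref{e1} and \eqref{e3},
\[
WE(g^\T\hat Y_\HT-\tau_g)^2\le\frac{C\eta}W+\frac{E\|H(y-Uv)\|^2}{\phi(W-1)}+\frac{C\eta\|\beta\|^2}{(1-\phi)W}.
\]
Writing $y-Uv=(\mu_g-X\beta)+(y-\mu_g)+(X\beta-Uv)$ gives
\[
\{E\|H(y-Uv)\|^2\}^{1/2}\le(W-1)^{1/2}S_g(\beta)+C\eta^{1/2}(1+\|\beta\|).
\]
Substitute this and take square roots. The bound on $\eta/W$ follows from $m=M/2$.
\end{proof}

\subsection{Proof of Corollary~\ref{k1}}

In all lower bounds we put a prior on $P_1,\ldots,P_W$ and use the fact that the maximum risk is at least the expected posterior variance. We may condition on the external random numbers, so the assignment is a function of the covariates. Recall that $1/2\le|g_z|\le1$ for every $z$.

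The next construction is used twice. Partition $[0,1]^d$ into $k$ congruent cubes. Cut each cube $Q$ into halves $Q^+$ and $Q^-$ along the first coordinate, and let $\chi=\pm1$ on $Q^\pm$. Draw independent uniform signs $\delta_w$ and $h_Q$, and an independent uniform level $a^*\in\{0,1\}$. Let
\begin{equation}\label{e7}
p_w=1+\delta_wh_Q\chi/2\quad\text{on }Q.
\end{equation}

\begin{lemma}\label{l4}
Let $k\ge M$, and draw the covariates from \eqref{e7}. Suppose that $Y_{ws}(z)=0$ for $z\ne(a^*0)$, and that $Y_{ws}(a^*0)$ is a known function of $x_{ws}$ and of the sign $h_Q$ of its cube. Under any design, the expected posterior variance of $W^{-1}\sum_w\delta_w$, given the data and $a^*$, is at least $(1-M/k)^N/(2W)$.
\end{lemma}

\begin{proof}
Call whole plot $w$ {\it hidden} if $A_w\ne a^*$ and none of the cubes that it occupies is occupied by another whole plot. For a hidden $w$, reverse $\delta_w$ and the signs $h_Q$ of all cubes that it occupies. This preserves the prior, the likelihood of the covariates, and every observed outcome. For distinct hidden whole plots, these reversals act on disjoint coordinates. Under the posterior, the signs $\delta_w$ of the hidden whole plots are therefore independent and uniform, and independent of the remaining $\delta_w$. The posterior variance is at least $W^{-2}$ times the number of hidden whole plots.

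Each cube has probability $1/k$ under every $p_w$. Also, $a^*$ is independent of the covariates and the assignment. Each whole plot is thus hidden with probability at least $(1-M/k)^N/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{k1}]
Part (i) follows from Theorem~\ref{t2}, because $\eta/W\to0$ and $\phi(1-\phi)$ is of order $(\eta/W)^{1/2}$.

For (ii), use \eqref{e7} with $d=1$ and $k=L$. Replace a point $x\in Q$ by the covariate vector $L^{1/2}\chi(x)e_Q\in\mathbb R^L$, where $e_Q$ is a coordinate vector. This only reduces the information available to a procedure. The vector has second moment matrix $I_L$ and mean $\delta_w\beta/2$, where $\beta=L^{-1/2}(h_Q)_Q$ has norm one. Set $Y_{ws}(a^*0)=\beta^\T x_{ws}$ and all other potential outcomes to zero. Condition~\ref{c1} holds with $K=T=1$, and $S_g\{(2a^*-1)g_{a^*0}\beta\}=0$.

Given the parameters, $\tau_g$ has mean $g_{a^*0}(2W)^{-1}\sum_w\delta_w$ and variance at most $1/N=o(1/W)$. By Lemma~\ref{l4}, the Bayes risk for that mean is at least $(1-M/L)^N/(32W)$. Finally, $\liminf(1-M/L)^N\ge e^{-1/c_0}$.
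\end{proof}

\subsection{Proof of Theorem~\ref{t3}}

Let $\Pi_j$ be the orthogonal projection onto $\mathcal V_j$, with $\Pi_{-1}=0$. Taylor's theorem gives $\|f-\Pi_jf\|_\infty\le Ck_j^{-\gamma}$ for $f\in\mathcal H^\alpha$. For a function $h$, write $Ph=(\int hp_w)_{w=1}^W$. Recall that $n=Wm/2$ and $\lambda=\log(en)$, so $J+R\le C\lambda$.

\begin{lemma}\label{l5}
Assume Condition~\ref{c2}(i) and the multiscale design. Let $h$ be a fixed function with $\|h\|\le C\delta$ for some $\delta\le1$, and $\|h-\Pi_jh\|\le Ck_j^{-\gamma}$ for $0\le j\le J$. Then
\[
E(\zeta^\T Ph)^2\le C\left\{\min(1,\lambda^3\delta^2)\Big(1+\frac{WR}m\Big)+W(Wm^2)^{-2\gamma}+\frac{W^{3/4}}m+\lambda^3n^{-2\gamma}\right\}.
\]
\end{lemma}

\begin{proof}
Since $E\{\psi_j(x_{ws})\psi_j(x_{ws})^\T\}\le KI$, the covariates $\psi_j(x_{ws})$ satisfy the requirements of Condition~\ref{c1} with $T=4K$. Their value of $\eta$ is
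\[
\eta_j\le C\{1+WR/m+(Wk_j)^{1/2}/m\}.
\]
Write $(\Pi_j-\Pi_{j-1})h=\psi_j^\T\beta_j$, so that $\|\beta_j\|\le C\min(\delta,k_j^{-\gamma})$. Lemmas~\ref{l2} and \ref{l3} give
\[
HP(\psi_j^\T\beta_j)=U_jv_j+r_j,\qquad E\|v_j\|^2+E\|r_j\|^2\le C\eta_j\|\beta_j\|^2.
\]
Apply \eqref{e1} with $v$ stacking the vectors $\omega_j^{-1/2}v_j$. Use $\|\sum_jr_j\|^2\le\sum_j\|r_j\|^2/\omega_j$ and $\|P(h-\Pi_Jh)\|^2\le CWk_J^{-2\gamma}$. The result is
\[
E(\zeta^\T Ph)^2\le C\Big(1+\frac{WR}m\Big)\sum_j\frac{\min(\delta^2,k_j^{-2\gamma})}{\omega_j}
+C\frac{W^{1/2}}m\sum_j\frac{k_j^{1/2-2\gamma}}{\omega_j}+CW(Wm^2)^{-2\gamma}.
\]
The first sum is at most $C\min(1,\lambda^3\delta^2)$, since $\omega_j^{-1}\le4(j+1)^2$. The middle term has three cases.

If $\gamma<1/4$, then $\omega_j^{-1}\le4(J+1-j)^2$ bounds its sum by $Ck_J^{1/2-2\gamma}$. As $k_J\le2^dWm^2$, the term is at most $CW(Wm^2)^{-2\gamma}$.

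If $\gamma>1/4$, the sum is bounded, and the term is at most $CW^{1/2}/m$.

If $\gamma=1/4$, the term is at most $C\lambda^3W^{1/2}/m$. For $m\ge W^2$, this is at most $C\lambda^3(Wm)^{-1/2}\le C\lambda^3n^{-2\gamma}$. For $m<W^2$, we have $\lambda\le C\log(eW)$, and it is at most $CW^{3/4}/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
Under Condition~\ref{c2}, \eqref{e6} holds with $\bar K\le C$. In \eqref{e3}, write
\[
y=(y-\mu_g)+\sum_z(2a-1)g_z\Big\{\Big(\int u_{wz}p_w\Big)_{w=1}^W+Pf_z\Big\}.
\]
By \eqref{e2}, the first term and the terms in $u_{wz}$ contribute at most $C(W/M+W\sigma^2)$ to $E(\zeta^\T y)^2$. Apply Lemma~\ref{l5} to each $f_z$ with $\delta=1$. Since $m\ge M/12$, $R\le C\log M$ and $\lambda^3n^{-2\gamma}\le C$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{t4}}

Let $\mathcal A$ be generated by the subplots with $s\le2m$ and by the randomness in step (III). The assignment of the relabelled subplots is $\mathcal A$-measurable. The training and evaluation subplots are independent of $\mathcal A$.

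Fix $z=(ab)$ and drop it from the notation. Let $\bar p=W^{-1}\sum_wp_w$ and
\[
\Delta=\frac2W\sum_{w:A_w=a}p_w-\bar p=\frac{2a-1}W\sum_w\zeta_wp_w.
\]
Applying \eqref{e2} at each point of $[0,1]^d$ gives
\begin{equation}\label{e8}
E\|\Delta\|^2\le C/W,\qquad E\|\Delta\|^4\le C/W^2.
\end{equation}
Put $t=n/k$. Then $c\lambda^2\le t\le C\lambda^2$ and $k^{-\gamma}\le C\lambda^{2\gamma}n^{-\gamma}$. In particular, $k^{-\gamma}$ times any fixed power of $\lambda$ is bounded.

\begin{lemma}\label{l6}
Under the assumptions of Theorem~\ref{t4}, $E\|f-\hat f\|^2\le C(\sigma^2+\lambda^{-2})$ and
\[
E\Big\{\int\Delta(f-\hat f)\Big\}^2\le C\left\{\frac{\sigma^2}W+\frac{(Wm^2)^{-2\gamma}}W+\frac{\lambda^4k^{-2\gamma}}{W^2}+\frac{W^{-1/4}+\lambda^{-2}}n\right\}.
\]
\end{lemma}

\begin{proof}
{\it Step 1: decomposition.} For responses $y_i$ on the training subplots, let $\ls(y)$ be their least squares fit on good cubes, extended by zero. The map $\ls$ is linear and reproduces $\Pi_{j_0}f$ on good cubes. With $\tilde f=f-\Pi_{j_0}f$,
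\begin{equation}\label{e9}
f-\hat f=\{\tilde f-\ls(\tilde f)\}-\ls(u)-\ls(\epsilon)+\I(\text{cube not good})\,\Pi_{j_0}f.
\end{equation}
Least squares contracts the empirical norm, so on every good cube
\begin{equation}\label{e10}
\int_Q\ls(y)^2\le\frac{2K}n\sum_{i:x_i\in Q}y_i^2.
\end{equation}
A good cube contains at most $2Kt$ training points, because the unit-norm function $k^{1/2}\I(x\in Q)$ is in the span of $\psi_Q$. Also, $\|\psi_Q(x)\|^2\le Ck$. Hence, for any configuration of points,
\begin{equation}\label{e11}
\|\tilde f\|_\infty+\|\ls(\tilde f)\|_\infty\le Ck^{-\gamma}.
\end{equation}

{\it Step 2: the last three terms of \eqref{e9}.} Given $\mathcal A$, the mean of $\hat\Omega_Q$ has eigenvalues in $[1/K,K]$. Each entry of $\hat\Omega_Q$ averages $n$ independent variables whose absolute values and variances are at most $Ck$. Bernstein's inequality shows that $Q$ fails to be good with conditional probability at most $Ce^{-ct}\le Cn^{-2}$. The last term therefore has conditional expected squared norm at most $Cn^{-2}$.

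By \eqref{e10}, $E\{\|\ls(u)\|^2\mid\mathcal A\}\le C\sigma^2$. Given $\mathcal A$ and the training covariates, the coefficient vector of $\ls(\epsilon)$ has mean zero and covariance at most $(2K/n)I$. Thus
\[
E\|\ls(\epsilon)\|^2\le C/t,\qquad
E\Big[\Big\{\int\Delta\,\ls(\epsilon)\Big\}^2\,\Big|\,\mathcal A\Big]\le C\|\Delta\|^2/n.
\]
With \eqref{e11}, these bounds prove the first claim. With \eqref{e8}, they show that the last three terms contribute at most $C\{\sigma^2/W+1/(Wn)\}$ to the second.

{\it Step 3: conditional variance of $\int\Delta\,\ls(\tilde f)$.} Let $\Delta_Q=\int_Q|\Delta|$, so that
\[
\sum_Q\Delta_Q\le\|\Delta\|,\qquad\sum_Q\Delta_Q^2\le\|\Delta\|^2/k.
\]
Given $\mathcal A$, the integral $\int_Q\Delta\,\ls(\tilde f)$ depends only on the training points in $Q$. By \eqref{e11}, its absolute value is at most $Ck^{-\gamma}\Delta_Q$. Moving one point from $Q$ to $Q'$ therefore changes the full integral by at most $Ck^{-\gamma}(\Delta_Q+\Delta_{Q'})$. A point falls in a given cube with probability at most $K/k$. The Efron--Stein inequality gives
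\[
\var\Big\{\int\Delta\,\ls(\tilde f)\,\Big|\,\mathcal A\Big\}\le Cnk^{-2\gamma-2}\|\Delta\|^2
=\frac{Ct^2k^{-2\gamma}\|\Delta\|^2}n\le\frac{C\|\Delta\|^2}n.
\]
The expectation of this bound is at most $C/(Wn)$.

{\it Step 4: conditional mean.} Let $f^\circ$ be the expectation of $\ls(\tilde f)$ when the training points are replaced by a Poisson process with intensity $n\bar p$, keeping the same divisor $n$ in $\hat\Omega_Q$. This is a fixed element of $\mathcal V_{j_0}$, and $\|f^\circ\|_\infty\le Ck^{-\gamma}$ by \eqref{e11}.

Bernoulli and Poisson variables with the same mean $\pi$ can be coupled to differ with probability at most $\pi^2$ \citep{lecam}. Apply this to each training point's membership in $Q$, using the same location when both counts equal one. Given $\mathcal A$, the training points in $Q$ are then within total variation distance $nK^2/k^2$ of a Poisson process on $Q$ with intensity $n(\bar p+\Delta)$. That process is within distance $n\Delta_Q$ of one with intensity $n\bar p$. Consequently,
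\begin{align*}
\Big|E\Big\{\int\Delta\,\ls(\tilde f)\,\Big|\,\mathcal A\Big\}-\int\Delta f^\circ\Big|
&\le Ck^{-\gamma}\sum_Q\Delta_Q\Big(\frac n{k^2}+n\Delta_Q\Big)\\
&\le Ck^{-\gamma}\Big(\frac{t^2}n\|\Delta\|+t\|\Delta\|^2\Big).
\end{align*}
By \eqref{e8}, the second moment of this bound is at most $C\{1/(Wn)+\lambda^4k^{-2\gamma}/W^2\}$.

{\it Step 5: balance.} It remains to bound $\int\Delta h=\pm W^{-1}\zeta^\T Ph$ for the fixed function $h=\tilde f-f^\circ$. We have $\|h\|\le Ck^{-\gamma}$. For $j<j_0$, this gives $\|h-\Pi_jh\|\le Ck_j^{-\gamma}$. For $j\ge j_0$, the same bound holds because $h-\Pi_jh=f-\Pi_jf$. Lemma~\ref{l5} with $\delta=k^{-\gamma}\ge n^{-\gamma}$ now gives
\[
E\Big(\int\Delta h\Big)^2\le C\left\{\frac{\lambda^3k^{-2\gamma}}{W^2}+\frac{\lambda^4k^{-2\gamma}+W^{-1/4}}n+\frac{(Wm^2)^{-2\gamma}}W\right\}.
\]
Use $\lambda^4k^{-2\gamma}\le C\lambda^{-2}$ in the middle term, and add the bounds from Steps 2--4.
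\end{proof}

\begin{proof}[Proof of Theorem~\ref{t4}]
Let $\bar Y_{\mathcal E}(z)$ be the average of $Y_{ws}(z)$ over $\mathcal E$. Then
\begin{multline*}
\hat Y_\adj(z)-\bar Y(z)-\hat\epsilon(z)=\{\bar Y_{\mathcal E}(z)-\bar Y(z)\}\\
+\frac1{N'}\sum_{ws\in\mathcal E}\{4\I(Z_{ws}=z)-1\}(u_w+f-\hat f)(x_{ws}).
\end{multline*}
The first term has second moment at most $CW^{-1}\{(M-4m)^{-1}-M^{-1}\}\le Cm/(NM)$.

Given $\mathcal A$ and the training data, the second term has variance at most $C(\sigma^2+\|f-\hat f\|^2)/N$. The weights $4\I(Z_{ws}=z)-1$ average to $(2a-1)\zeta_w$ over the evaluation subplots of whole plot $w$. Its conditional mean is therefore
\[
\frac{2a-1}W\sum_w\zeta_w\int u_wp_w+\int\Delta(f-\hat f).
\]
The first part has second moment at most $C\sigma^2/W$ by \eqref{e2}. Lemma~\ref{l6} now gives the remainder bound.

Given $\mathcal A$, $\hat\epsilon$ is an average of independent vectors with mean zero. In each whole plot, the expected fraction of evaluation subplots under each treatment is $1/4$. Hence $N'\cov(\hat\epsilon)=4\,\mathrm{diag}(\Sigma_\epsilon)-\Sigma_\epsilon$.
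\end{proof}

\subsection{Proof of Theorem~\ref{t5}}

\begin{lemma}\label{l7}
For each integer $q\ge1$ there are a random pair $(p,h)\in[1/2,3/2]\times\{-1,1\}$ and a number $\varrho\ge9^{-q}$ such that $E\{hF(p)\}=\varrho F(0)$ for every polynomial $F$ of degree at most $q$.
\end{lemma}

\begin{proof}
Let $t_i=1/2+i/q$ for $i=0,\ldots,q$. Lagrange interpolation gives $F(0)=\sum_il_iF(t_i)$, where $l_i=\prod_{j\ne i}t_j/(t_j-t_i)$. Moreover,
\[
\sum_i|l_i|\le\sum_i\frac{(3q/2)^q}{i!\,(q-i)!}=\frac{(3q)^q}{q!}\le9^q.
\]
Put $\varrho=1/\sum_i|l_i|$, and let $(p,h)=(t_i,\mathrm{sign}\,l_i)$ with probability $\varrho|l_i|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t5}]
The upper bound follows from Theorem~\ref{t4}, since $m\ge M/12$ and $\|\Sigma\|\le C$. If $W\ge M$, its fourth term is at most $C/N$. We prove the lower bound one term at a time.

{\it The first two terms.} Take $p_w\equiv1$ and $f_z=0$. First let all $Y_{ws}(z)$ be independent uniform signs. Three of the four are unobserved for each subplot, so $\mathcal R_g\ge3/(4N)$. Next let $Y_{ws}(z)=u_{wz}=\sigma\delta_{wz}$, with independent uniform signs $\delta_{wz}$ drawn from the prior. At least two of the four are unobserved in each whole plot, so $\mathcal R_g\ge\sigma^2/(2W)$.

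We will use the following consequence. If a target $\theta$ satisfies $E(\tau_g-\theta)^2\le C/N$ under a prior on our class, then its Bayes risk is at most $2\mathcal R_g+C/N\le C\mathcal R_g$. It therefore suffices to bound the Bayes risk for $\theta$ from below.

For a dyadic partition into $k$ cubes, choose nonnegative smooth bumps $\varphi_Q^\pm$ supported in the interiors of the half cubes $Q^\pm$. Take them to be translates of one rescaled bump of height $ck^{-\gamma}$. For small $c$, every linear combination with coefficients in $[-1,1]$ belongs to $\mathcal H^\alpha$. Their total mass $\kappa=\sum_Q\int\varphi_Q^+$ is a positive constant times $k^{-\gamma}$. In both constructions below, $a^*$ is uniform on $\{0,1\}$, $Y_{ws}(a^*0)=f(x_{ws})$, and all other potential outcomes are zero. Condition~\ref{c2} then holds with $\sigma=0$.

{\it The third term.} Choose $2NM\le k\le2^{d+1}NM$. Use the densities \eqref{e7} and $f=\sum_Qh_Q(\varphi_Q^+-\varphi_Q^-)$. Then $\int fp_w=\kappa\delta_w$. The target $\theta=g_{a^*0}\kappa W^{-1}\sum_w\delta_w$ thus satisfies $E(\tau_g-\theta)^2\le C/N$. Since $(1-M/k)^N\ge1/2$, Lemma~\ref{l4} bounds its Bayes risk below by
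\[
\kappa^2/(16W)\ge c(NM)^{-2\gamma}/W.
\]

{\it The fourth term.} Let $q=\lceil\sqrt{\log N}\rceil$, and choose $N^{1+1/q}\le k\le2^dN^{1+1/q}$. Draw independent pairs $(p_Q,h_Q)$ from Lemma~\ref{l7} and an independent uniform sign $\varsigma$. Let whole plot $1$ have the uniform density. Let every other whole plot have density $p_Q$ on $Q^+$ and $2-p_Q$ on $Q^-$. Set $f=\varsigma\sum_Qh_Q\varphi_Q^+$. Given the parameters, the mean of $\tau_g$ is
\[
g_{a^*0}\,\varsigma\kappa\cdot\frac1k\sum_Qh_Q\frac{1+(W-1)p_Q}W.
\]
The summands are independent and bounded. They have mean $\varrho/W$, because $E(h)=\varrho$ and $E(hp)=0$. Since $k\ge N$, the target $\theta=g_{a^*0}\varsigma\kappa\varrho/W$ satisfies $E(\tau_g-\theta)^2\le C/N$.

Let $\mathcal G$ be the event that $A_1\ne a^*$ and no cube contains more than $q$ subplots. Each cube has probability $1/k$ in every whole plot. Some cube contains more than $q$ subplots with probability at most $\binom N{q+1}k^{-q}\le1/2$. Hence $\pr(\mathcal G)\ge1/4$.

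We claim that on $\mathcal G$ the data and $a^*$ carry no information about $\varsigma$. The likelihood, integrated over the pairs $(p_Q,h_Q)$, is a product over cubes. Let $i$ and $j$ count the subplots from whole plots $2,\ldots,W$ in $Q^+$ and $Q^-$, and put $F(p)=p^i(2-p)^j$. If no subplot under treatment $(a^*0)$ has $\varphi_Q^+(x_{ws})>0$, the factor for $Q$ is $E\{F(p)\}$. Otherwise the outcomes reveal exactly the sign $y=\varsigma h_Q$, and the factor is
\[
E\{F(p)\I(\varsigma h=y)\}=\tfrac12E\{F(p)\}+\tfrac12\varsigma y\,E\{hF(p)\}.
\]
On $\mathcal G$, the revealing subplot is not in whole plot $1$, so $i\ge1$, and also $i+j\le q$. Lemma~\ref{l7} gives $E\{hF(p)\}=\varrho F(0)=0$. No factor depends on $\varsigma$, which proves the claim.

The Bayes risk for $\theta$ is therefore at least
\[
\frac{\kappa^2\varrho^2}{16W^2}\ge\frac{c\,N^{-2\gamma-2\gamma/q}\,81^{-q}}{W^2}\ge\frac{c\,N^{-2\gamma}e^{-C\sqrt{\log N}}}{W^2}.\qedhere
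\]
\end{proof}

\subsection{Proof of Corollary~\ref{k2}}

\begin{proof}
Multiplied by $N$, the third and fourth terms of Theorem~\ref{t5} are
\[
N^{1-\nu-2\gamma(2-\nu)+o(1)}\qquad\text{and}\qquad N^{1-2\gamma-2\nu+o(1)}.
\]
At least one exponent is positive when $\nu<\nu^*$, which proves (i). Both are negative when $\nu^*<\nu<1$.

In (ii), $1\le m\le M/6$ for large $N$, and $N'/N\to1$. The choice of $m$ changes those two terms only by logarithmic factors. Multiplied by $N$, the other terms in Theorem~\ref{t4} are at most
\[
C\{M\sigma^2+W^{-1/4}\log N+1/\log N\}=o(1).
\]
Hence $NE\|\hat\tau_\adj-\tau-G\hat\epsilon\|^2\to0$, which gives the mean squared error matrix.

Given $\mathcal A$, the vector $N'^{1/2}G\hat\epsilon$ is a normalized sum of independent centered vectors with bounded fourth moments. Its conditional covariance has the form $\Sigma+W^{-1}\sum_w\zeta_wC_w$ for fixed, uniformly bounded matrices $C_w$. By \eqref{e2}, this is $\Sigma+o_{\mathbb P}(1)$. Lyapunov's theorem, applied conditionally, gives the normal limit.

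By Lemma~\ref{l6}, the mean square of $u_{wz}+f_z-\hat f_z$ over the evaluation subplots under $z$ has expectation $O(\sigma^2+\lambda^{-2})=o(1)$. The mean square of $\epsilon_{ws}(z)$ over these subplots has conditional variance $O(1/N)$. Its conditional mean is $\Sigma_\epsilon(z,z)+o_{\mathbb P}(1)$, again by \eqref{e2}. Thus $\hat s_z^2=\Sigma_\epsilon(z,z)+o_{\mathbb P}(1)$, which gives the statement about $\hat\Sigma$.
\end{proof}

\subsection{Proof of Proposition~\ref{p1}}

\begin{proof}
Use the bumps from the proof of Theorem~\ref{t5}, with $2N\le k\le2^{d+1}N$. Given the covariates, draw independent uniform signs $\delta_w$ and a uniform level $a^*$. On a cube that contains exactly one subplot, from whole plot $w$, set $f_{a^*0}=\delta_w\varphi_Q^+$. Set $f_{a^*0}=0$ on all other cubes, and $f_z=0$ for the other treatments.

The average of $Y_{ws}(a^*0)$ over whole plot $w$ is $\delta_w\kappa_w$, where $\kappa_w\ge0$ depends only on the covariates. Given its location, a subplot is alone in its cube with probability at least $1-N/k\ge1/2$. Hence $E(\kappa_w)\ge\kappa/2$. The data do not depend on $\delta_w$ when $A_w\ne a^*$. The Bayes risk given the covariates is therefore at least $(8W^2)^{-1}\sum_w\kappa_w^2$, whose expectation is at least $\kappa^2/(32W)\ge cN^{-2\gamma}/W$.
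\end{proof}

\end{document}
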